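# TRANSFER AT RANDOM CHECKPOINTS: FINITE-STEP GUARANTEES FOR GAUSSIAN UPDATES WITHOUT A LIPSCHITZ HESSIAN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A local quadratic model assigns a value to a preconditioner. Guarantees that this value predicts a finite update usually assume a Lipschitz Hessian. We show that, for Gaussian gradient noise, randomness of the checkpoint can replace that assumption. Consider losses with $L$-Lipschitz gradient and a centered Gaussian action with fixed covariance $\Sigma$. At a worst-case point, the model error has order $L\operatorname{tr}\Sigma$. At a random checkpoint, its sharp worst-case root-mean-square order is $L\|\Sigma\|_F+LJ\sqrt{\operatorname{tr}\Sigma}$, where $J^2\le\operatorname{tr}\Sigma$ bounds a weighted Fisher information. We bound $J$ along training runs whose Gaussian noise has nearly constant covariance.

We then let the covariance depend arbitrarily on the checkpoint, subject to $\Sigma\preceq\tau I$ in dimension $d$. As the Fisher information tends to zero, the worst-case mean error has exact order $L\tau d/\sqrt m$ for one-sided Kronecker covariances on matrices with $m$ columns. It remains of order $L\tau d$ for diagonal covariances, and for two-sided Kronecker covariances on large square matrices. The separation comes from entropy: state-dependent two-sided noise can compress a distribution, while one-sided noise almost cannot.

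## 1 INTRODUCTION

Quadratic models are used to choose step sizes, predict useful batch sizes, and compare preconditioners (McCandlish et al., 2018; Zhang et al., 2019). They can be accurate in large networks (Meterez et al., 2026). Anonymous (2027) formalize one use: freeze two geometries at a checkpoint, value each by its best predicted gain, and ask whether the actual updates respect the predicted order. Their guarantee is cubic in the action and proportional to a Hessian-Lipschitz constant, which their experiments cannot supply. They also show that the second-order jet alone does not determine the order.

That impossibility result concerns a loss chosen after the point is known. A checkpoint of stochastic training is random, and a single loss may be unable to mislead the model at most of its likely locations. We determine how much this helps.

For a geometry fixed in advance, it removes the need for any continuity of the Hessian. The error caused by the update noise is the divergence of a Lipschitz vector field. Such a divergence can have order $d$ at a point, but only order $\sqrt d$ under a sufficiently diffuse law.

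Practical geometries are built from past gradients, so they are correlated with the checkpoint. If that correlation is unrestricted, the answer depends on the structure of the geometry. The table gives the worst-case error for Gaussian action covariances $\Sigma\preceq\tau I$ as the checkpoint's Fisher information tends to zero. The first row is in root mean square and the others are in mean.

| Action covariance | Error divided by $L\tau d$ |
|---|---|
| Fixed in advance | $\Theta(d^{-1/2})$ |
| History-dependent, one-sided Kronecker with $m$ columns | $\Theta(m^{-1/2})$ |
| History-dependent, diagonal | $\Theta(1)$ |
| History-dependent, two-sided Kronecker on large square matrices | $\Theta(1)$ |

Parameter counting does not explain this. On square matrices, each of the last three families has $\Theta(d)$ parameters.

Our contributions, all for Gaussian actions and losses with Lipschitz gradient, are the following.

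- **Sharp transfer modulus.** For every fixed positive definite covariance, we identify the worst-case error at a random checkpoint up to an absolute constant.
- **Guarantees along training.** We bound the required Fisher information when the training increments are conditionally Gaussian with nearly constant covariance. Convexity, stationarity, and mixing are not needed.
- **A separation between geometries.** We prove uniform transfer for one-sided Kronecker covariances, with optimal dependence on width. We disprove it for diagonal and two-sided ones.
- **Ranking guarantees.** We give a high-probability ranking rule involving no third derivative. For small-step SGD with isotropic noise, we derive the required conditions on the checkpoint from the algorithm.

The results concern one update. They do not rank complete training runs.

## 2 INTRINSIC VALUE AT A RANDOM CHECKPOINT

Call $F:\mathbb R^d\to\mathbb R$ *$L$-smooth* if its gradient is $L$-Lipschitz. Its Hessian then exists almost everywhere. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius, and nuclear norms. The letter $Z$ denotes a standard Gaussian vector or matrix. The letters $c,C$ denote positive absolute constants.

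At a state $w$, put $h=\nabla F(w)$ and $H=\nabla^2F(w)$, and draw a fresh gradient $g\sim\mathcal N(h,\Omega)$. For a geometry $P\succeq0$ and step $\eta\geq0$, the action $-\eta Pg$ has mean $\mu=-\eta Ph$ and covariance $\Sigma=\eta^2P\Omega P$. The predicted and realized gains are

$$G_P(\eta)=-h^\top\mu-\tfrac12\mu^\top H\mu-\tfrac12\operatorname{tr}(\Sigma H),\qquad R_P(\eta)=F(w)-\mathbb EF(w-\eta Pg).$$

When $G_P$ has a maximizer $\eta_P^\star>0$, the *intrinsic value* of Anonymous (2027) is $V_P=G_P(\eta_P^\star)$.

Define the *noise remainder*

$$\mathcal E_F(w,\Sigma)=\mathbb EF(w+\Sigma^{1/2}Z)-F(w)-\tfrac12\operatorname{tr}\big(\Sigma\nabla^2F(w)\big).$$

Smoothness gives two elementary bounds (Appendix A):

$$|G_P(\eta)-R_P(\eta)-\mathcal E_F(w,\Sigma)|\le L|\mu|\sqrt{\operatorname{tr}\Sigma}+L|\mu|^2, \tag{1}$$

$$|\mathcal E_F(w,\Sigma)-\mathcal E_F(w,\Sigma')|\le L\|\Sigma-\Sigma'\|_*. \tag{2}$$

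In the noise-dominated regime $|\mu|^2\ll\operatorname{tr}\Sigma$, transfer therefore reduces to controlling $\mathcal E_F$. Inequality (2) gives $|\mathcal E_F|\le L\operatorname{tr}\Sigma$, which exceeds the noise penalty that the model is meant to predict. A useful bound must be of smaller order.

Let the checkpoint $W$ have density $p$ with $\sqrt p\in H^1(\mathbb R^d)$. Its score and Fisher information are

$$s=\nabla\log p,\qquad \mathcal I=\mathbb E|s(W)|^2<\infty.$$

The loss does not depend on the realization of $W$.

## 3 SHARP TRANSFER FOR A FIXED GEOMETRY

### 3.1 HESSIAN CONTINUITY IS NOT NEEDED

**Theorem 1 (Transfer modulus at a random checkpoint).** *Let $F$ be $L$-smooth, let $\Sigma\succeq0$ be deterministic, and suppose $\mathbb E|\Sigma s(W)|^2\le J^2$. Then*

$$\Big\|\sup_{0\le t\le1}|\mathcal E_F(W,t\Sigma)|\Big\|_{L^2}\le L\|\Sigma\|_F+\tfrac12LJ\sqrt{\operatorname{tr}\Sigma}. \tag{3}$$

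*Conversely, for every $\Sigma\succ0$ and $0<J\le\sqrt{\operatorname{tr}\Sigma}$, some admissible $F$ and $W$ make $\|\mathcal E_F(W,\Sigma)\|_{L^2}$ at least $c$ times the right side.*

The supremum allows the step magnitude to be selected at the checkpoint, as intrinsic valuation requires. The proof in Appendix B uses an integration by parts in which all third derivatives cancel.

### 3.2 TRAINING SUPPLIES THE RANDOMNESS

Suppose that the last $n$ steps of training have the form

$$W=W_0+\sum_{j=1}^nc_j\xi_j,\qquad \xi_j\mid\mathcal F_{j-1}\sim\mathcal N(b_j,\Gamma_j),\quad\Gamma_j\succ0. \tag{4}$$

Here $(\mathcal F_j)$ is a filtration, $W_0$ is $\mathcal F_0$-measurable, $\xi_j$ is $\mathcal F_j$-measurable, and the weights $c_j\ge1$ are deterministic. Fix a deterministic $\Gamma\succ0$, put $C_j=\Gamma^{-1/2}\Gamma_j\Gamma^{-1/2}$, and assume

$$\mathbb E\big[b_j^\top\Gamma^{-1}b_j+\operatorname{tr}(C_j+C_j^{-1}-2I)\big]\le\beta^2\qquad(1\le j\le n). \tag{5}$$

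For SGD with a fixed positive definite preconditioner and constant noise covariance $\Omega$, one may take $\beta^2=\max_j\mathbb E[h_j^\top\Omega^{-1}h_j]$, where $h_j$ is the gradient used at step $j$. Heavy-ball momentum $\lambda\in[0,1)$ is included through $c_j=1+\lambda+\dots+\lambda^{n-j}$.

**Theorem 2 (Transfer along training).** *Under (4) and (5), every deterministic matrix $M$ satisfies*

$$\|Ms(W)\|_{L^2}\le2\beta\log_2(2n)\,\|M\Gamma^{-1/2}\|+\sqrt{2/n}\,\|M\Gamma^{-1/2}\|_F. \tag{6}$$

*Consequently, let $F$ be $L$-smooth, and let $0\preceq\Sigma\preceq K\Gamma$ be deterministic and nonzero, with effective rank $r=\operatorname{tr}\Sigma/\|\Sigma\|$. Then the left side of (3) is at most $\chi L\operatorname{tr}\Sigma$, where*

$$\chi=\frac{1+\sqrt K\,\beta\log_2(2n)}{\sqrt r}+\sqrt{\frac K{2n}}. \tag{7}$$

For bounded $K$, the factor $\chi$ is small when the window is long and the effective rank is large compared with $1+\beta^2\log^2(2n)$. The ambient dimension does not appear.

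## 4 TRANSFER FOR HISTORY-DEPENDENT GEOMETRIES

View the parameters as an $N\times m$ matrix, so that $d=Nm$. Write $A\otimes B$ for the operator $X\mapsto AXB$, with $A$ and $B$ symmetric. For a variance cap $\tau>0$, define

$$\iota=\tau\mathcal I/d.$$

For example, $\iota=\tau/\sigma^2$ if $W\sim\mathcal N(0,\sigma^2I)$. Along training, $\iota$ is bounded by (6) with $M=I$.

### 4.1 ONE-SIDED GEOMETRIES TRANSFER UNIFORMLY

**Theorem 3 (Uniform one-sided transfer).** *For every $L$-smooth $F$ and every checkpoint with finite Fisher information,*

$$\mathbb E\sup_{0\preceq A\preceq\tau I_N}|\mathcal E_F(W,A\otimes I_m)|\le CL\tau d\,\big(m^{-1/2}+\iota^{1/3}\big). \tag{8}$$

*For every law of $W$, some $L$-smooth $F$ makes the left side at least $cL\tau d\,m^{-1/2}$, even if $A$ is restricted to be diagonal.*

The supremum is inside the expectation. Thus $A$ may depend on the checkpoint, its Hessian, and the entire training history. There is no restriction on $N$.

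The theorem covers one-sided Shampoo geometries $P=P'\otimes I$ when $\Omega=\Omega'\otimes I$, with both $P'$ and $\Omega'$ history-dependent. It also holds for covariances $A\otimes B$ with fixed $0\prec B\preceq I$, because the substitution $w=\tilde wB^{1/2}$ increases neither $L$ nor $\mathcal I$. Taking $m=1$ in the lower bound gives the failure for unrestricted diagonal covariances.

The main step of the proof is an entropy inequality (Appendix D). State-dependent noise can lower entropy, by acting only where it pushes mass into already dense regions. For one-sided covariances, we show that this decrease, integrated over all smoothing scales, is $O(N)$ rather than $O(Nm)$. The inequality then controls how far the update moves the law of the checkpoint.

### 4.2 TWO-SIDED STRUCTURE IS NOT ENOUGH

**Theorem 4 (No uniform two-sided transfer).** *Let $N=m$ exceed an absolute constant, and let $L,\tau>0$. For every law of $W$, there is an $L$-smooth $F$ such that, with probability at least $1-e^{-cd}$:*

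1. *$F$ vanishes in a neighborhood of $W$;*
2. *some orthogonal projections $A,B$, depending on $W$, satisfy $\mathcal E_F(W,\tau A\otimes B)\ge cL\tau d$.*

By (2), the projections can be replaced by positive definite contractions after decreasing $c$. No amount of checkpoint randomness removes the obstruction.

The construction in Appendix E starts from matrices with a few small singular values and many large ones. Two-sided noise can raise the small values while leaving the large ones unchanged. This narrows the gaps between them and moves the matrices into a set of exponentially smaller volume. Randomly placed copies of that set carry a penalty that is invisible at the checkpoint.

## 5 FROM TRANSFER BOUNDS TO RANKINGS

Any family of geometries can be handled if its action covariance changes little during the window in (4). Consider two possibly history-dependent candidates $P_0,P_1$ with step caps $\bar\eta_j$. Let $\mu_j,\Sigma_j$ be their action means and covariances at those caps. Choose deterministic nonzero references $0\preceq\Sigma_j^\circ\preceq K\Gamma$, and let $\chi_j$ be their factors in (7). If (5) holds conditionally on $\mathcal F_0$, the references can be the covariances at the start of the window.

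**Corollary 1 (Ranking without third derivatives).** *Assume $F$ is $L$-smooth and (4)–(5) hold. For $z>0$, set*

$$\varrho_j=L\Big(z\chi_j\operatorname{tr}\Sigma_j^\circ+\|\Sigma_j-\Sigma_j^\circ\|_*+|\mu_j|\sqrt{\operatorname{tr}\Sigma_j}+|\mu_j|^2\Big).$$

*With probability at least $1-2/z^2$, both candidates satisfy $|R_{P_j}(\eta)-G_{P_j}(\eta)|\le\varrho_j$ for all $\eta\in[0,\bar\eta_j]$. On this event, if both model-optimal steps lie within their caps, then*

$$V_{P_1}-V_{P_0}>\varrho_0+\varrho_1\quad\Longrightarrow\quad R_{P_1}(\eta^\star_{P_1})>\max_{0\le\eta\le\bar\eta_0}R_{P_0}(\eta).$$

This follows from Theorem 2, Chebyshev's inequality, (1), and (2). For plain SGD, the conditions on the checkpoint follow from the algorithm itself.

**Corollary 2 (Small-step SGD).** *Let $F$ be $L$-smooth and bounded below. Run SGD from a fixed $w_0$ with step $0<\alpha\le1/L$ and gradient noise $\mathcal N(0,\sigma^2I)$, $\sigma>0$. Put*

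$$\tau=\alpha^2\sigma^2,\qquad n=\lceil1/(\alpha L)\rceil,\qquad\delta=\sqrt{\alpha L}\,\log\frac2{\alpha L}.$$

*Take an integer $n'\ge\max\{2n,\,2(F(w_0)-\inf F)/(L\tau d)\}$. Let $W$ be the iterate at an independent uniform index in $\{n,\dots,n'-1\}$. Then*

$$\mathbb E\sup_{\eta:\ \|\eta P\|\le\alpha}|R_P(\eta)-G_P(\eta)|\le CL\tau d\,(d^{-1/2}+\delta)\qquad\text{for each fixed }P,$$

$$\mathbb E\sup_{\eta,\ P=P'\otimes I_m:\ \|\eta P\|\le\alpha}|R_P(\eta)-G_P(\eta)|\le CL\tau d\,(m^{-1/2}+\delta^{2/3}).$$

## 6 RELATED WORK AND LIMITATIONS

The valuation and transfer questions are those of Anonymous (2027). Their bound holds at every point, allows general action laws, and exploits cancellation between candidates. It requires a Lipschitz Hessian. Ours require a random checkpoint and Gaussian actions, and remain finite when the Hessian is discontinuous. Yaida (2018) derives identities for averages under a stationary SGD law. Collins-Woodfin et al. (2023) obtain high-dimensional limits for generalized linear and multi-index models. We assume neither stationarity nor a model for the loss.

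The closest technique is the second-order Stein formula of Bellec & Zhang (2021). They bound the variance of the divergence of a Lipschitz field under a Gaussian law without using its second derivatives. Identity (12) below is their equation (2.15), and Theorem 1 rests on the same cancellation. Their bounds concern a fixed field and do not control the supremum in Theorem 3. In Langevin sampling, Chewi et al. (2021) obtain sharp dimension dependence without a Lipschitz Hessian, and Chen et al. (2026) use Stein kernels to analyze midpoint methods.

Shampoo is due to Gupta et al. (2018). Xie et al. (2025) give better regret bounds for its one-sided variant. Our separation concerns a different property, the validity of the local model. The conditional covariance in Appendix D is a Markovian projection (Gyöngy, 1986). One-sided divergence estimates have an analogue in free probability (Dabrowski, 2010). The random covering in Appendix E follows an idea of Rogers (1957).

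The main limitations are these.

- Gaussian noise is a modeling assumption, and Theorem 3 also needs one-sided structure in the action covariance.
- Finite-sample ReLU losses are generally not $L$-smooth. We do not claim to explain the neural reversals reported by Anonymous (2027).
- Errors are measured against $L\operatorname{tr}\Sigma$ or $L\tau d$. They are less informative when average curvature is far below $L$.
- We do not know the optimal exponent of $\iota$ in (8).
- Theorem 4 has a very small constant and uses adversarial factors. It does not show that Shampoo's own recursion produces such factors.

## 7 DISCUSSION AND CONCLUSION

For noise-dominated Gaussian updates, the accuracy of a quadratic valuation need not come from a slowly varying Hessian. It can come from the randomness accumulated during training.

Freezing a geometry before drawing the evaluation gradient does not by itself secure this benefit, because the geometry may already encode the checkpoint. Either of two further conditions suffices: the action covariance is approximately known before the recent training noise is drawn, or it is one-sided on a wide matrix. Diagonal or two-sided structure alone does not suffice.

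# SUPPLEMENT

## A PRELIMINARIES

**Elementary bounds.** With $\zeta=\Sigma^{1/2}Z$, the expression inside the absolute value in (1) equals

$$\mathbb E[F(w+\zeta+\mu)-F(w+\zeta)]-h^\top\mu-\tfrac12\mu^\top H\mu.$$

Expanding to first order at $w+\zeta$ and using $|\nabla F(w+\zeta)-h|\le L|\zeta|$ proves (1).

For $\Sigma\succ0$, the derivative of $\mathbb EF(w+\Sigma^{1/2}Z)$ with respect to $\Sigma$ is $\frac12\mathbb E\nabla^2F(w+\Sigma^{1/2}Z)$. This proves (2), with singular covariances handled by continuity. It also gives

$$\mathcal E_F(w,t\Sigma)=\frac12\int_0^t\operatorname{tr}\Big(\Sigma\big[\mathbb E\nabla^2F(w+\sqrt{t'}\,\Sigma^{1/2}Z)-\nabla^2F(w)\big]\Big)dt'. \tag{9}$$

Write $F_\epsilon=\mathbb EF(\cdot+\sqrt\epsilon Z)$. For a constant symmetric matrix $M$, Gaussian integration by parts gives
$\operatorname{tr}(M\nabla^2F_\epsilon(x))=\epsilon^{-1/2}\mathbb E[(MZ)\cdot\nabla F(x+\sqrt\epsilon Z)]$. Hence

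$$\operatorname{Lip}\big(\operatorname{tr}(M\nabla^2F_\epsilon)\big)\le L\|M\|_F/\sqrt\epsilon. \tag{10}$$

**Lemma 1 (Divergence identities).** *Take expectations under a density $p$ with finite Fisher information and score $s$. For a bounded Lipschitz vector field $u$ with Jacobian $Du=(\partial_ju_i)_{ij}$,*

$$\mathbb E(\operatorname{div}u)^2=\mathbb E\operatorname{tr}[(Du)^2]+\mathbb E[s\cdot(Du)u]-\mathbb E[(s\cdot u)\operatorname{div}u]. \tag{11}$$

*Suppose instead that $p$ has Gaussian tails, and that $u$ and $\log p$ are smooth with derivatives of polynomial growth. Then (11) holds, and*

$$\mathbb E(\operatorname{div}u+s\cdot u)^2=\mathbb E\operatorname{tr}[(Du)^2]-\mathbb E[u^\top(\nabla^2\log p)u]. \tag{12}$$

*Proof.* For smooth $u$,

$$\operatorname{div}\big(u\operatorname{div}u-(Du)u\big)=(\operatorname{div}u)^2-\operatorname{tr}[(Du)^2].$$

Apply $\mathbb E\operatorname{div}v=-\mathbb E[s\cdot v]$ to obtain (11). For bounded Lipschitz $u$, mollify. The Jacobians converge boundedly almost everywhere, so (11) passes to the limit. For (12), combine (11) with

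$$\mathbb E[(s\cdot u)(\operatorname{div}u+s\cdot u)]=-\mathbb E[u\cdot\nabla(s\cdot u)]=-\mathbb E[u^\top(\nabla^2\log p)u]-\mathbb E[s\cdot(Du)u].\qquad\square$$

## B PROOF OF THEOREM 1

**Upper bound.** By (2) and approximation, assume $\Sigma\succ0$. Fix $t\in(0,1]$ and put

$$v=\mathbb E\nabla F(\cdot+\sqrt t\,\Sigma^{1/2}Z)-\nabla F,\qquad u=\Sigma v.$$

Then $|v|\le L\sqrt{\operatorname{tr}\Sigma}$ and $\|Dv\|\le2L$. The integrand in (9) at time $t$ is $\operatorname{div}u$. Moreover,

$$\operatorname{tr}[(Du)^2]\le4L^2\|\Sigma\|_F^2,\qquad|s\cdot(Du)u|\le2L\|\Sigma\|\,|\Sigma s|\,|v|,\qquad|s\cdot u|\le|\Sigma s|\,|v|.$$

Set $x=\|\operatorname{div}u(W)\|_{L^2}$, $a=2L\|\Sigma\|_F$, and $b=LJ\sqrt{\operatorname{tr}\Sigma}$. Identity (11) yields $x^2\le a^2+ab+bx$, so $x\le a+b$. Minkowski's inequality in (9) proves (3).

**Lower bound.** Choose coordinates with $\Sigma=\operatorname{diag}(\sigma_i^2)$, and let $F(w)=L\sum_i\sigma_i^2\cos(w_i/\sigma_i)$. This function is $L$-smooth, and

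$$\mathcal E_F(w,\Sigma)=c_0F(w),\qquad c_0=e^{-1/2}-\tfrac12>0. \tag{13}$$

At $w=0$, this also shows that the pointwise order $L\operatorname{tr}\Sigma$ is attained.

Put $\theta=J/(2\sqrt{\operatorname{tr}\Sigma})\le\frac12$ and $W_i=\sigma_iU_i$. Here the $U_i$ are independent, with density proportional to $(1+\theta\cos u)e^{-u^2/(2R^2)}$. As $R\to\infty$, their Fisher information tends to

$$\frac1{2\pi}\int_0^{2\pi}\frac{\theta^2\sin^2u}{1+\theta\cos u}\,du\le\theta^2.$$

Thus $\mathbb E|\Sigma s(W)|^2\le J^2$ for large $R$. Also $\mathbb E\cos U_i\to\theta/2$ and $\operatorname{Var}(\cos U_i)\to\frac12-\frac{\theta^2}4\ge\frac7{16}$. Therefore

$$\lim_{R\to\infty}\mathbb EF(W)^2\ge\frac{L^2}{16}\big(J^2\operatorname{tr}\Sigma+7\|\Sigma\|_F^2\big).$$

Together with (13), this proves sharpness. $\square$

## C PROOFS OF THEOREM 2 AND COROLLARY 2

**Theorem 2.** A linear change of variables reduces (6) to the case $\Gamma=I$. For $k\le n$, define

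$$\nu_k=\sum_{j>n-k}c_j^2\ge k,\qquad U_k=\nu_k^{-1}\sum_{j>n-k}c_j\xi_j.$$

Conditioning on $\mathcal F_{n-1}$ represents $W$ as a Gaussian mixture. Its score is
$s(W)=-c_n^{-1}\mathbb E[C_n^{-1}(\xi_n-b_n)\mid W]$, which is square integrable by (5). The mean square of $C_n^{-1}(\xi_n-b_n)-\xi_n$ is exactly the left side of (5). Hence

$$\|s(W)+\mathbb E[U_1\mid W]\|_{L^2}\le\beta. \tag{14}$$

Since $x-1-\log x\le x+x^{-1}-2$, condition (5) also gives

$$\mathbb E\,\mathrm{KL}\big(\mathcal N(b_j,C_j)\,\|\,\mathcal N(0,I)\big)\le\beta^2/2.$$

Let $Q_k$ be the law of $(W_0,\xi_1,\dots,\xi_n)$ after the last $k$ increments are replaced by independent standard Gaussians. By the chain rule and convexity, the true law has relative entropy at most $k\beta^2/2$ with respect to $Q_k$.

Suppose $2k\le n$. Under $Q_{2k}$, the difference $U_k-U_{2k}$ is centered Gaussian with covariance $(\nu_k^{-1}-\nu_{2k}^{-1})I\preceq I/k$. It is uncorrelated with $U_{2k}$, and therefore independent of $W$. A law with mean $b$ has relative entropy at least $|b|^2/(2v)$ with respect to $\mathcal N(0,vI)$. Apply this to the true conditional law of $U_k-U_{2k}$ given $W$. Data processing and the chain rule give

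$$\mathbb E\big|\mathbb E[U_k-U_{2k}\mid W]\big|^2\le\frac2k\cdot k\beta^2=2\beta^2. \tag{15}$$

Talagrand's (1996) inequality bounds the squared quadratic Wasserstein distance to $\mathcal N(0,vI)$ by $2v$ times the relative entropy. For every $k\le n$, it therefore couples $U_k$ to $\mathcal N(0,I/\nu_k)$ within $L^2$ distance $\beta$. Thus

$$\|MU_k\|_{L^2}\le\|M\|_F/\sqrt k+\beta\|M\|. \tag{16}$$

Let $\ell=\lfloor\log_2n\rfloor$. Combine (14), then (15) for $k=1,2,\dots,2^{\ell-1}$, and finally (16) for $k=2^\ell$. This gives

$$\|Ms(W)\|_{L^2}\le(2+\sqrt2\,\ell)\beta\|M\|+2^{-\ell/2}\|M\|_F,$$

which implies (6).

For general $\Gamma$, the condition $\Sigma\preceq K\Gamma$ implies $\Sigma\Gamma^{-1}\Sigma\preceq K\Sigma$. Take $M=\Sigma$ in (6) and use $\|\Sigma\|_F\le\operatorname{tr}\Sigma/\sqrt r$ in (3) to obtain (7). $\square$

**Corollary 2.** Smoothness gives

$$\mathbb EF(w_{k+1})\le\mathbb EF(w_k)-\tfrac\alpha2\mathbb E|\nabla F(w_k)|^2+\tfrac12L\tau d.$$

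By the choice of $n'$, the average of $\mathbb E|\nabla F(w_k)|^2$ over $0\le k<n'$ is at most $2\alpha L\sigma^2d$. If $U$ is the random index, it follows that

$$\mathbb E|\nabla F(w_{U-j})|^2\le4\alpha L\sigma^2d\qquad(0\le j\le n).$$

Include $U$ in $\mathcal F_0$. Then (4)–(5) hold with $\Gamma=\tau I$ and $\beta^2=4\alpha Ld$, so (6) gives $\sqrt\iota\le C\delta$.

All actions in the statement satisfy $\Sigma\preceq\tau I$ and $|\mu|\le\alpha|\nabla F(W)|$. The expected supremum of the right side of (1) is therefore at most $C\sqrt{\alpha L}\,L\tau d$. Theorem 1 with $J=\tau\sqrt{\mathcal I}$ proves the first claim. Theorem 3 proves the second. $\square$

## D PROOF OF THEOREM 3

Rescale so that $L=\tau=1$.

### D.1 Lower bound

Let $F(w)=\sum_{i,e}\cos(w_{ie}+\theta_{ie})$, with independent uniform phases $\theta_{ie}$. If $A$ is the coordinate projection onto a set $S$ of rows, then

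$$\mathcal E_F(w,A\otimes I)=c_0\sum_{i\in S}\sum_{e=1}^m\cos(w_{ie}+\theta_{ie}).$$

Choose the rows with positive sums. For fixed $w$, each row sum is symmetric, has second moment $m/2$, and has fourth moment at most $Cm^2$. By Hölder's inequality, its positive part has mean at least $c\sqrt m$. Averaging over $W$ and then fixing suitable phases gives the lower bound $cN\sqrt m=cd/\sqrt m$.

### D.2 Reductions for the upper bound

Since $|\mathcal E_F|\le d$ on the family, assume $\iota<1$. We may assume that $W$ is bounded: smoothly truncating and renormalizing $\sqrt p$ approximates both its law in total variation and its Fisher information.

It suffices to prove

$$|\mathbb E\,\mathcal E_F(W,A\otimes I)|\le Cd\,(m^{-1/2}+\iota^{1/3}) \tag{17}$$

for every measurable $A=A(W)$ taking finitely many values with $0\prec A\prec I$. Indeed, apply (17) to the maximizer and minimizer over increasing finite sets with dense union, and use (2). Since $\mathcal E_F(w,0)=0$, we have $\sup|\mathcal E_F|\le\sup\mathcal E_F-\inf\mathcal E_F$.

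Fix such an $A$. We first add its noise and then add the complementary noise. Define

$$A_t=\begin{cases}tA,&0\le t\le1,\\ A+(t-1)(I-A),&1\le t\le2,\end{cases}\qquad Y_{t,\epsilon}=W+(A_t+\epsilon I)^{1/2}Z\quad(\epsilon>0).$$

Let $q=q_{t,\epsilon}$ be the density of $Y_{t,\epsilon}$. Write $\mathbb E_q$ for integration against it, $\mathsf S(t,\epsilon)=-\mathbb E_q\log q$ for its entropy, and $\mathcal I(t,\epsilon)$ for its Fisher information. The complementary noise ensures that

$$q_{2,\epsilon}=q_{0,1+\epsilon}.$$

Set $\bar A(y)=\mathbb E[A\mid Y_{t,\epsilon}=y]$. For a matrix field $B$, write $|\nabla B|^2=\sum_k\|\partial_kB\|_F^2$. Define

$$\omega(t,\epsilon)=\mathbb E_q\Big[|\nabla\sqrt{\bar A}|^2+|\nabla\sqrt{I-\bar A}|^2\Big],\qquad\Lambda(\epsilon)=\int_0^2\omega(t,\epsilon)\,dt.$$

Each $q$ is a finite sum of compactly supported measures convolved with nondegenerate Gaussians. It has Gaussian tails, and all derivatives of $\log q$ and $\bar A$ grow at most polynomially, locally uniformly in the parameters. The spectrum of $\bar A$ stays in a compact subset of $(0,1)$. These facts justify the differentiations and integrations by parts below.

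We use two standard properties of heat flow. First, $\partial_\epsilon\mathsf S=\mathcal I(t,\epsilon)/2$ (de Bruijn's identity). Second, Fisher information is nonincreasing in $\epsilon$. In particular, $\mathcal I(0,\epsilon)\le\mathcal I$.

### D.3 One-sided noise almost never lowers entropy

**Lemma 2 (Total roughness).** *For each $t$, $\int_0^\infty\omega(t,\epsilon)\,d\epsilon\le N$. Hence $\int_0^\infty\Lambda(\epsilon)\,d\epsilon\le2N$.*

*Proof.* Let $\Psi(B)=\operatorname{tr}[B\log B+(I-B)\log(I-B)]$, which takes values in $[-N\log2,0]$. Both $q$ and $q\bar A$ solve the heat equation $\partial_\epsilon=\frac12\Delta$. The chain rule therefore gives

$$(\partial_\epsilon-\tfrac12\Delta)\big(q\Psi(\bar A)\big)=-\tfrac12q\sum_k\Psi''(\bar A)[\partial_k\bar A,\partial_k\bar A].$$

In an eigenbasis of $B$, the second derivative of $\operatorname{tr}(B\log B)$ in a symmetric direction $E$ is

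$$\sum_{i,j}E_{ij}^2\frac{\log\lambda_i-\log\lambda_j}{\lambda_i-\lambda_j}\ge\sum_{i,j}\frac{2E_{ij}^2}{\lambda_i+\lambda_j}\ge2\sum_{i,j}\frac{E_{ij}^2}{(\sqrt{\lambda_i}+\sqrt{\lambda_j})^2}.$$

The first quotient is $1/\lambda_i$ when the eigenvalues coincide. The last sum is the squared Frobenius norm of the derivative of $\sqrt B$ in direction $E$. The same calculation applies to $I-B$. Thus $\partial_\epsilon\mathbb E_q\Psi(\bar A)\le-\omega$, and integration proves the claim. $\square$

For $0\le t\le1$, with one-sided derivatives at the endpoints, differentiating the Gaussian kernel gives

$$\partial_tq=\tfrac12\operatorname{div}(qv),\qquad v_k=q^{-1}\sum_l\partial_l\big(q(\bar A\otimes I)_{lk}\big). \tag{18}$$

For $1\le t\le2$, the same equation holds with $I-\bar A$ in place of $\bar A$.

**Lemma 3 (Entropy and velocity).** *For $0\le t\le2$,*

$$\mathsf S(0,\epsilon)-\tfrac12\Lambda(\epsilon)\le\mathsf S(t,\epsilon)\le\mathsf S(0,1+\epsilon)+\tfrac12\Lambda(\epsilon). \tag{19}$$

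*Moreover,*

$$\int_0^1\mathbb E_q|v|^2dt\le\mathcal I+7\Lambda(\epsilon),\qquad\mathbb E_q|v|^2\Big|_{t=0}\le\mathcal I+7\omega(0,\epsilon). \tag{20}$$

*Proof.* For an $N\times N$ matrix field $B$, define the linear functional

$$\mathcal Q(B)=-\mathbb E_q\operatorname{tr}\big((B\otimes I)\nabla^2\log q\big).$$

By (18), $2\partial_t\mathsf S$ equals $\mathcal Q(\bar A)$ for $t<1$ and $\mathcal Q(I-\bar A)$ for $t>1$.

For a possibly nonsymmetric field $B$, let $u^{k,e}$ be the vector field with components $u^{k,e}_{if}=B_{ik}\mathbf 1_{f=e}$. One-sided structure enters through the estimate

$$\sum_{k,e}\operatorname{tr}[(Du^{k,e})^2]=\sum_{k,e,i,j}\partial_{je}B_{ik}\,\partial_{ie}B_{jk}\le|\nabla B|^2.$$

There is no factor $m$, because $u^{k,e}$ contributes only derivatives in column $e$. Summing (12) gives

$$\sum_{k,e}\mathbb E_q\big(q^{-1}\operatorname{div}(qu^{k,e})\big)^2\le\mathbb E_q|\nabla B|^2+\mathcal Q(BB^\top). \tag{21}$$

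Taking $B=\sqrt{\bar A}$ and $B=\sqrt{I-\bar A}$ shows that $\mathcal Q(\bar A)$ and $\mathcal Q(I-\bar A)$ are both at least $-\omega$. Hence $\partial_t\mathsf S\ge-\omega/2$. Integrate over $[0,t]$ and over $[t,2]$ to obtain (19).

Next apply (21) to $B=\bar A$ and to $B=\sqrt{\bar A}\sqrt{I-\bar A}$. For $t\le1$, the first left side is $\mathbb E_q|v|^2$, and the second is nonnegative. The two gradient terms are at most $4\omega$ and $2\omega$. The two matrices $BB^\top$ sum to $\bar A$. Therefore

$$\mathbb E_q|v|^2\le6\omega+\mathcal Q(\bar A).$$

By (19) and de Bruijn's identity,

$$\int_0^1\mathcal Q(\bar A)\,dt=2[\mathsf S(1,\epsilon)-\mathsf S(0,\epsilon)]\le\mathcal I+\Lambda(\epsilon).$$

At $t=0$, we have $\mathcal Q(\bar A)=\mathcal I(0,\epsilon)-\mathcal Q(I-\bar A)\le\mathcal I+\omega$. These two estimates prove (20). $\square$

### D.4 Summing over scales

Set $a=\max\{\iota,1/m\}\le1$ and $T=\iota^{-1/3}\ge1$.

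**Lemma 4 (Square-function bound).** *For each $t\in[0,1]$, $\int_a^T\mathbb E_{q_{t,\epsilon}}|\nabla\Delta F_\epsilon|^2d\epsilon\le Cd$.*

*Proof.* Put $H_\epsilon=\nabla^2F_\epsilon$, $f=\|H_\epsilon\|_F^2\in[0,d]$, and $s_q=\nabla\log q$. By (10), both $\frac12|\nabla f|$ and $|\nabla\Delta F_\epsilon|$ are at most $\sqrt{d/\epsilon}$. Summing (11) over the columns of $H_\epsilon$ gives

$$\mathbb E_q|\nabla\Delta F_\epsilon|^2=\mathbb E_q\big[|\nabla H_\epsilon|^2+\tfrac12s_q\cdot\nabla f-s_q^\top H_\epsilon\nabla\Delta F_\epsilon\big].$$

The heat equations for $q$ and $H_\epsilon$ give

$$\partial_\epsilon\mathbb E_qf=-\mathbb E_q[s_q\cdot\nabla f]-\mathbb E_q|\nabla H_\epsilon|^2.$$

Combining these identities and integrating yields

$$\int_a^T\mathbb E_q|\nabla\Delta F_\epsilon|^2d\epsilon\le d+4d\int_a^T\sqrt{\frac{\epsilon\,\mathcal I(t,\epsilon)}d}\,\frac{d\epsilon}\epsilon. \tag{22}$$

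Monotonicity of Fisher information and (19) imply

$$\tfrac\epsilon4\mathcal I(t,\epsilon)\le\mathsf S(t,\epsilon)-\mathsf S(t,\epsilon/2)\le\tfrac12\big[(1+\epsilon)\mathcal I+\Lambda(\epsilon)+\Lambda(\epsilon/2)\big].$$

By Lemma 2 and Cauchy–Schwarz, the integral on the right of (22) is at most

$$C\Big[\sqrt\iota\,\big(\log(1/a)+\sqrt T\big)+(ma)^{-1/2}\Big].$$

Our choices of $a$ and $T$ make this at most an absolute constant. $\square$

To prove (17), write $\Sigma=A\otimes I$ and decompose

$$F=(F-F_{2a})-\int_a^T\Delta F_{2\epsilon}\,d\epsilon+F_{2T}.$$

The remainder is linear in the loss, so we treat the three parts separately.

**Intermediate scales.** Since $\Delta F_{2\epsilon}=(\Delta F_\epsilon)_\epsilon$, equation (18) gives

$$\begin{aligned}\mathbb E\,\mathcal E_{\Delta F_{2\epsilon}}(W,\Sigma)&=\int\Delta F_\epsilon\,\big(q_{1,\epsilon}-q_{0,\epsilon}-\partial_tq_{t,\epsilon}|_{t=0}\big)\,dy\\&=-\tfrac12\int_0^1\mathbb E_q[v\cdot\nabla\Delta F_\epsilon]\,dt+\tfrac12\mathbb E_q[v\cdot\nabla\Delta F_\epsilon]\Big|_{t=0}.\end{aligned}$$

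Integrate over $\epsilon\in[a,T]$. Cauchy–Schwarz and Lemmas 2–4 bound the absolute value of the result by

$$C\sqrt d\,\sqrt{T\mathcal I+N}\le Cd\,(\iota^{1/3}+m^{-1/2}).$$

**Coarse scales.** For each value of $\Sigma$, the function $\psi=\operatorname{tr}(\Sigma\nabla^2F_T)$ is $\sqrt{d/T}$-Lipschitz by (10). Formula (9) gives

$$\mathcal E_{F_{2T}}(w,\Sigma)=\tfrac12\int_0^1\mathbb E\big[\psi(w+(TI+t\Sigma)^{1/2}Z)-\psi(w+\sqrt TZ)\big]dt.$$

The arguments are at expected distance at most $\frac12\sqrt{d/T}$. This part is therefore at most $d/T=d\iota^{1/3}$ in absolute value.

**Fine scales.** Put $\phi=F-F_{2a}$ and $z=\nabla\phi$. Then $|\phi|\le ad$, $|z|\le\sqrt{2ad}$, and $\|Dz\|\le2$. Define the $N\times N$ matrix field $X_{ik}=\sum_e\partial_{ke}z_{ie}$. It satisfies

$$\|X\|\le2m,\qquad|\operatorname{tr}(\Sigma\nabla^2\phi)|=|\operatorname{tr}(AX)|\le\sqrt N\,\|X\|_F.$$

The entry $X_{ik}$ is the divergence of the vector field whose $k$th row is the $i$th row of $z$ and whose other rows vanish. Apply (11) to these fields under the law of $W$, and sum over $i,k$. The three terms on the right are bounded pointwise by

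$$\sum_{i,k,e,f}\partial_{kf}z_{ie}\,\partial_{ke}z_{if}\le\|Dz\|_F^2\le4d,$$

$$\Big|\sum_{i,k,e,f}s_{ke}\,(\partial_{kf}z_{ie})\,z_{if}\Big|\le2\sum_{e,f}|s_{\cdot e}|\,|z_{\cdot f}|\le2m|s||z|,$$

$$\Big|\sum_ez_{\cdot e}^\top Xs_{\cdot e}\Big|\le2m|s||z|.$$

Thus $\mathbb E\|X(W)\|_F^2\le4d+4m\sqrt{2ad\,\mathcal I}$. Since $\iota\le a\le1$,

$$\mathbb E|\mathcal E_\phi(W,\Sigma)|\le Cd\,\big[a+m^{-1/2}+(a\iota)^{1/4}\big]\le Cd\,(m^{-1/2}+\iota^{1/2}).$$

Adding the three contributions proves (17), and hence Theorem 3. $\square$

## E PROOF OF THEOREM 4

We use three classical results.

1. **Singular-value Jacobian.** Lebesgue measure on real $m\times m$ matrices induces a measure proportional to $\prod_{i<j}|\lambda_i^2-\lambda_j^2|\,d\lambda$ on the ordered singular values.
2. **Dual Sudakov inequality** (Pajor & Tomczak-Jaegermann, 1986). For any norm $\|\cdot\|_X$, the Euclidean unit ball can be covered by at most $\exp(C(\mathbb E\|Z\|_X/t)^2)$ balls of radius $t$ in that norm.
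3. **Wells's extension theorem** (Wells, 1973). Values $f$ and gradients $g$ prescribed on a closed set extend to a $1$-smooth function if, for all $x,y$ in the set,
$$f(y)\le f(x)+\tfrac12(g(x)+g(y))\cdot(y-x)+\tfrac14|x-y|^2-\tfrac14|g(x)-g(y)|^2.$$

Let $k=\lfloor10^{-4}m\rfloor$. Rescale so that $L=1$ and $\tau=1/(16k)$. For an $m\times m$ matrix, call its $k$ smallest singular values $x_i$ and its other singular values $y_j$. Define the compact sets

$$\mathcal K=\{\text{all }x_i\le0.01,\ \text{all }y_j\in[2,3]\},$$

$$\mathcal K'=\Big\{\text{all }x_i\le0.9,\ \sum_ix_i^2\ge0.04k,\ \text{all }y_j\in[2,3]\Big\}.$$

**Step 1: two-sided noise sends $\mathcal K$ into $\mathcal K'$.** For $X\in\mathcal K$, let $A$ and $B$ project onto the left and right singular spaces of the $x_i$. Adding $\zeta=\sqrt\tau AZB$ leaves the $y_j$ unchanged. It replaces the $x_i$ by the singular values of

$$\operatorname{diag}(x_i)+Z_k/(4\sqrt k),$$

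where $Z_k$ is a standard Gaussian $k\times k$ matrix. In probability, $\|Z_k\|/\sqrt k\to2$ and $\|Z_k\|_F/k\to1$. Thus, uniformly over $X\in\mathcal K$,

$$\Pr(X+\zeta\in\mathcal K')\to1\qquad(m\to\infty). \tag{23}$$

**Step 2: the target has exponentially smaller volume.** Put $\gamma=10^{-9}$. Let $\mathcal K''$ be the operator-norm $\gamma$-neighborhood of $\mathcal K'$. A perturbation of norm at most $\gamma$ moves each singular value by at most $\gamma$. On $\mathcal K''$ we therefore have

$$x_i\le1,\qquad\sum_ix_i^2\ge k/100,\qquad y_j\in[2-\gamma,3+\gamma].$$

The map

$$x_i'=x_i/100,\qquad y_j'=\tfrac52+\frac{y_j-5/2}{1+2\gamma}$$

injects these singular-value vectors into those of $\mathcal K$. We bound the ratio of the original volume element to its image.

The pairs of small values, together with their differentials, contribute $100^{k^2}\le e^{5k^2}$. Since $y_j/y_j'\le1+\gamma/2$, the pairs of large values and their differentials contribute at most $e^{3\gamma m^2}$. Each mixed pair contributes

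$$\frac{y^2-x^2}{y'^2-x'^2}=\frac{y^2}{y'^2}\cdot\frac{1-x^2/y^2}{1-x'^2/y'^2}\le\exp\Big(\gamma-\frac{x^2}{10}+\frac{x^2}{20000}\Big)\le e^{\gamma-x^2/11}.$$

Consequently, for large $m$ and $c_1=10^{-8}$,

$$\frac{\operatorname{vol}\mathcal K''}{\operatorname{vol}\mathcal K}\le\exp\Big(5k^2+4\gamma m^2-\frac{k(m-k)}{1100}\Big)\le e^{-3c_1d}.$$

Let $\mathcal K^*$ be the Frobenius $2\kappa\sqrt m$-neighborhood of $\mathcal K'$. Since $\mathbb E\|Z\|\le2\sqrt m$, the dual Sudakov inequality covers a Frobenius ball of that radius by $\exp(C\kappa^2d/\gamma^2)$ operator-norm balls of radius $\gamma$. The same number of translates of $\mathcal K''$ cover $\mathcal K^*$. For a sufficiently small absolute constant $\kappa>0$,

$$\operatorname{vol}\mathcal K^*\le e^{-2c_1d}\operatorname{vol}\mathcal K.$$

**Step 3: random translates.** Let $\Pi$ be a Poisson process on $\mathbb R^d$ with intensity $e^{c_1d}/\operatorname{vol}\mathcal K$. For every $w$,

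$$\Pr(w\notin\Pi+\mathcal K)=\exp(-e^{c_1d}),\qquad\Pr(w\in\Pi+\mathcal K^*)\le e^{-c_1d}.$$

By Fubini's theorem, we can fix a locally finite configuration $\Pi$ such that

$$W\in(\Pi+\mathcal K)\setminus(\Pi+\mathcal K^*) \tag{24}$$

with probability at least $1-2e^{-c_1d}$.

**Step 4: the loss.** Prescribe the value $\kappa^2m/4$ on $\Pi+\mathcal K'$. Prescribe the value zero at all points whose distance from that set is at least $\kappa\sqrt m$. Prescribe zero gradients on both sets. Wells's theorem gives a $1$-smooth extension $F$.

On the event (24), $F$ vanishes near $W$. Write $W=\pi+X$ with $\pi\in\Pi$ and $X\in\mathcal K$, and choose $A,B,\zeta$ as in Step 1. By (23), $F(W+\zeta)=\kappa^2m/4$ with conditional probability $1-o(1)$.

Smoothness gives $F(W+\zeta)\ge-|\zeta|^2/2$, and $\mathbb E|\zeta|^4=O(m^2)$. By Cauchy–Schwarz, the exceptional event lowers the conditional expectation by at most $o(m)$. Hence, for large $m$,

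$$\mathcal E_F(W,\tau A\otimes B)=\mathbb E[F(W+\zeta)\mid W]\ge\kappa^2m/8.$$

Finally, $\tau d=m^2/(16k)\le Cm$, so this is at least $c\tau d$. $\square$
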